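# What Repeatable Tests Can Observe of the Undiscounted Kantorovich Bisimilarity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard measure of how far two probabilistic processes are from being bisimilar lifts distances from states to distributions with the Kantorovich metric. We show that the resulting undiscounted distance cannot be explained by repeatable tests. Over finite labelled Markov chains, it is not even uniformly equivalent to the distinguishing advantage of any class of tests closed under negation and under threshold votes on independent components. The cause is a failure of parallel repetition. For every $k$ there are two states whose distance is arbitrarily close to any prescribed value in $(0,1)$ and grows arbitrarily little when $k$ independent copies run in lock step.

We then determine what can be observed. The Hellinger–Kantorovich lifting yields a quantity $F$, the *bisimulation fidelity*, which equals $1$ exactly on bisimilar states. In finitary systems with probability and nondeterminism, the logical distance of the quantitative mu-calculus without constant shifts lies between $1-F$ and $\sqrt{1-F^2}$. For finite Markov chains, $F$ gives the exact exponential rate of the Kantorovich distance under symmetrised repetition. Consequently, every class of tests as above that is bounded by the Kantorovich distance has advantage at most $\sqrt{1-F^2}$. On such chains $F$ is multiplicative over products and, for rational probabilities, can be approximated in polynomial time.

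## 1 Introduction

Probabilistic bisimilarity was introduced together with an operational justification. Larsen and Skou [10] showed that it is the equivalence an experimenter can establish by running tests. Since an exact equivalence is destroyed by small changes of probabilities, it was later refined to a distance [5, 20]. It is natural to expect the distance to have a similar justification, namely that it measures how well some kind of observer can tell two processes apart.

We study this question for probabilistic labelled transition systems (pLTSs), starting from the account of Deng and Du [4]. They organise the theory around one operation that lifts relations from states to distributions, and they support this operation by its agreement with the Kantorovich metric. From it they derive a logic, a pseudometric $d_K$ and a decision algorithm. Their logic is two-valued, and they set it apart from the quantitative mu-calculus [9, 14], whose formulae denote probabilities. This leaves open what the value of $d_K$ means.

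The agreement between the two liftings concerns only distance zero, so other liftings of metrics can share it. We show that, away from zero, the Kantorovich lifting does not describe observation, and that another lifting does. The latter gives a function $F$ on pairs of states, which we call *bisimulation fidelity*. Our results are as follows.

1. *Logic.* Let $d_\mu(s,t)$ be the supremum of $|\phi(s)-\phi(t)|$ over the formulae of a two-sorted quantitative mu-calculus without constant shifts. In every finitary pLTS,
$$1-F\;\le\; d_\mu\;\le\;\sqrt{1-F^2}.$$
Both bounds are attained, and neither depends on the size of the system or of the formula. The same inequalities hold for the usual one-sorted calculus if $F$ is defined with combined transitions.

2. *Metric.* For finite Markov chains composed in lock step,
$$F(s,t)=\lim_{k\to\infty}\Big(1-d_K\big((s^k,t^k),(t^k,s^k)\big)\Big)^{1/2k},$$
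where $s^k$ denotes $k$ independent copies of $s$. However, no fixed number of copies amplifies $d_K$ on all chains. For all $k$, $x\in(0,1)$ and $\varepsilon>0$, some finite chain has states with
$$x\le d_K(s,t)\le d_K(s^k,t^k)\le x+\varepsilon .$$

3. *Testing.* Consider any class of tests for finite Markov chains that is closed under negation and under threshold votes on independent components. Its distinguishing advantage is not uniformly equivalent to $d_K$. If the advantage is bounded by $d_K$, then it is bounded by $\sqrt{1-F^2}$. The formulae without fixed points form such a class, and up to a square root it is the strongest one bounded by $d_K$.

4. *Algorithm.* For a finite Markov chain with rational probabilities, $F$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the size of the chain. For a product of such chains the time is polynomial in $b$ and the sum of the sizes of the components.

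**Related work.** Kantorovich distances have exact characterisations by real-valued logics [5, 20, 3, 6]. These logics can shift a truth value by a constant, as in $\max(0,\phi-p)$, and de Alfaro et al. [3] note that their results need this operation. Without shifts, a formula denotes the value of a stochastic game played on the system [14, 15]. Mio [16] studies the equivalences and distances induced by several real-valued logics. We know of no earlier two-sided description of the shift-free distance by a lifting of metrics. Our two-sorted syntax follows [4, 6], and the max–min step in Lemma 5.2 is the usual lattice argument of this literature.

Tests were related to the *discounted* metric by van Breugel, Shalit and Worrell [19]. Chen, van Breugel and Worrell [1] showed that on Markov chains $d_K$ bounds the total variation distance between traces and is computable in polynomial time. It is well known that this bound can be loose, but that concerns just one class of tests.

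The one-step lifting that we use is not new. It is the spherical Hellinger–Kantorovich distance [13, 11] in the semi-coupling form of [2], and Section 3 gives short finite proofs of its basic properties. Wild and Schröder [21] use other relaxed couplings to define behavioural distances. For two plain distributions, the inequalities in item 1 are the classical ones associated with Le Cam [12], and the symmetrisation in item 2 is familiar from coding theory [17]. A failure of parallel repetition in a different setting, non-signalling games with three players, is due to Holmgren and Yang [8].

**Outline of the paper.** Sections 2 and 3 introduce the lifting and its properties, and Section 4 defines the fidelity. Section 5 relates it to the mu-calculus. Section 6 studies the Kantorovich distance under repetition, and Section 7 draws the consequences for testing. Section 8 gives the algorithm, and Section 9 concludes.

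## 2 Lifting affinities

All state sets are finite. For a distribution $\Delta$ on $S$ and $f:S\to\mathbb R$, put $\Delta(f)=\sum_x\Delta(x)f(x)$.

A *weight function* for $(\Delta,\Theta)$ is a distribution on $S\times S$ with marginals $\Delta$ and $\Theta$. The lifted relation $\Delta\,R^\dagger\,\Theta$ holds if some weight function is supported in $R$. For an equivalence $R$, this means that $\Delta$ and $\Theta$ give the same mass to each class [4].

A *partial* weight function is a nonnegative function whose marginals are at most $\Delta$ and $\Theta$. It extends to a weight function by adding the normalised product of the two remainders.

It is convenient to measure closeness instead of distance. An *affinity* is a function $c:S\times S\to[0,1]$. The indicator $1_R$ of a relation is an example.

**Definition 2.1.** A *semi-coupling* of $(\Delta,\Theta)$ is a pair of nonnegative functions $\alpha,\beta$ on $S\times S$ with
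$$\sum_y\alpha(x,y)=\Delta(x),\qquad \sum_x\beta(x,y)=\Theta(y).$$
For $c:S\times S\to[0,\infty)$, define
$$c^\sharp(\Delta,\Theta)=\max_{(\alpha,\beta)}\sum_{x,y}\sqrt{\alpha(x,y)\beta(x,y)}\;c(x,y).$$
Let $c^\flat(\Delta,\Theta)$ be the same maximum restricted to $\alpha=\beta$, that is, to weight functions.

If $1-c$ is a pseudometric, then $1-c^\flat$ is its Kantorovich lifting.

**Proposition 2.2.**

1. We have $c^\flat\le c^\sharp$. Both liftings are monotone, positively homogeneous and subadditive in $c$, and both preserve the constant $1$. Hence both are nonexpansive in the supremum norm.
2. Let $c$ be an affinity and $R=\{(x,y)\mid c(x,y)=1\}$. Then each of $c^\sharp(\Delta,\Theta)=1$ and $c^\flat(\Delta,\Theta)=1$ is equivalent to $\Delta\,R^\dagger\,\Theta$.
3. If $R$ is an equivalence, then $1_R^\sharp(\Delta,\Theta)\le\sum_{C\in S/R}\sqrt{\Delta(C)\Theta(C)}$.

*Proof.* Each lifting is a maximum of linear forms in $c$ with nonnegative coefficients. Moreover $\sum\sqrt{\alpha\beta}\le\frac12\sum(\alpha+\beta)=1$, with equality exactly when $\alpha=\beta$. This gives (1) and (2). For (3), apply the Cauchy–Schwarz inequality on each $C\times C$. ∎

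By (2), the two liftings agree equally well with the lifting of relations.

## 3 Justifying the new lifting

### 3.1 Duality

Call $u,v:S\to(0,\infty)$ a *cover* of $c$ if $u(x)v(y)\ge c(x,y)^2$ for all $x,y$.

**Theorem 3.1.** Let $\mathcal C$ be the convex hull of distributions $\Theta_1,\dots,\Theta_r$, where $r\ge1$. Then
$$\max_{\Theta\in\mathcal C}c^\sharp(\Delta,\Theta)=\inf\Big\{\sqrt{\Delta(u)\cdot\max_j\Theta_j(v)}\ \Big|\ (u,v)\text{ covers }c\Big\}.$$

*Proof.* For a cover and a semi-coupling, Cauchy–Schwarz gives
$$\sum\sqrt{\alpha\beta}\,c\le\sum_{x,y}\sqrt{\alpha(x,y)u(x)}\sqrt{\beta(x,y)v(y)}\le\sqrt{\Delta(u)\Theta(v)}.$$

For the converse, fix $\alpha$ and $\Theta$, and let $A(y)=\sum_x\alpha(x,y)c(x,y)^2$. By Cauchy–Schwarz in each column, the maximum over $\beta$ equals
$$\sum_y\sqrt{\Theta(y)A(y)}=\inf_{v>0}\ \tfrac12\sum_y\Big(\Theta(y)v(y)+\frac{A(y)}{v(y)}\Big).$$
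The last sum is continuous and convex in $v$. It is affine in $(\alpha,\Theta)$, which ranges over a compact convex set. By the minimax theorem [18] we may exchange the maximum over $(\alpha,\Theta)$ with the infimum over $v$. The result is
$$\inf_{v>0}\tfrac12\big(\Delta(u)+\max_j\Theta_j(v)\big),\qquad\text{where } u(x)=\max_y \frac{c(x,y)^2}{v(y)}.$$
Adding an arbitrarily small positive constant to $u$ makes $(u,v)$ a cover. The inequality of arithmetic and geometric means finishes the proof. ∎

Write $(c\otimes c')((x,x'),(y,y'))=c(x,y)\,c'(x',y')$.

**Corollary 3.2.** We have $(c\otimes c')^\sharp(\Delta\times\Delta',\Theta\times\Theta')=c^\sharp(\Delta,\Theta)\,c'^\sharp(\Delta',\Theta')$. For $\flat$, the inequality $\ge$ holds.

*Proof.* Products of semi-couplings, or of weight functions, give $\ge$. Products of covers give $\le$ for $\sharp$. ∎

### 3.2 The triangle inequality

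**Proposition 3.3.** If $c$ is an affinity and $\arccos c$ is a pseudometric, then so is $\arccos c^\sharp$.

*Proof.* Only the triangle inequality needs an argument. Take optimal semi-couplings $(\alpha,\beta)$ of $(\Delta,\Theta)$ and $(\alpha',\beta')$ of $(\Theta,\Gamma)$. Mass of $\alpha(x,y)$ or $\beta'(y,z)$ at a point $y$ with $\Theta(y)=0$ contributes nothing, so we may move it and assume there is none. On triples $(x,y,z)$ with $\Theta(y)>0$, define the distributions
$$l=\frac{\alpha(x,y)\alpha'(y,z)}{\Theta(y)},\qquad m=\frac{\beta(x,y)\alpha'(y,z)}{\Theta(y)},\qquad r=\frac{\beta(x,y)\beta'(y,z)}{\Theta(y)}.$$
Put $\theta=\arccos c(x,y)$ and $\theta'=\arccos c(y,z)$. Consider the complex unit vectors $\xi=\sqrt l\,e^{-i\theta}$, $\eta=\sqrt m$ and $\zeta=\sqrt r\,e^{i\theta'}$, with the real inner product. Then $\langle\xi,\eta\rangle=c^\sharp(\Delta,\Theta)$ and $\langle\eta,\zeta\rangle=c^\sharp(\Theta,\Gamma)$. Also
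$$\langle\xi,\zeta\rangle=\sum\sqrt{lr}\cos(\theta+\theta')\le\sum\sqrt{lr}\;c(x,z)\le c^\sharp(\Delta,\Gamma),$$
where the last step uses Cauchy–Schwarz in $y$ and the semi-coupling $(\sum_y l,\sum_y r)$. Now apply the triangle inequality for angles between unit vectors. ∎

## 4 Bisimulation fidelity

A *finitary pLTS* has finitely many states, actions and transitions $s\xrightarrow{a}\Delta$. Put $\mathit{der}(s,a)=\{\Delta\mid s\xrightarrow a\Delta\}$. A relation $R$ is a *bisimulation* if related states match each other's transitions with equal actions and $R^\dagger$-related distributions. The largest bisimulation is denoted by $\sim$.

A *Markov chain*, or *chain*, is a finitary pLTS in which each state $s$ has exactly one transition. We write it as $s\xrightarrow{\lambda(s)}\Delta_s$ and call $\lambda(s)$ the label of $s$.

**Definition 4.1.** For $\ell\in\{\flat,\sharp\}$ and an affinity $c$, let
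$$H_\ell(c)(s,t)=\min_a\min\Big\{\min_{\Delta\in \mathit{der}(s,a)}\ \max_{\Theta\in \mathit{der}(t,a)}c^\ell(\Delta,\Theta),\ \ \min_{\Theta\in \mathit{der}(t,a)}\ \max_{\Delta\in \mathit{der}(s,a)}c^\ell(\Delta,\Theta)\Big\},$$
with $\min\emptyset=1$ and $\max\emptyset=0$. The *bisimulation fidelity* $F$ is the greatest fixed point of $H_\sharp$. We write $K$ for the greatest fixed point of $H_\flat$, and $d_K=1-K$.

Both maps are monotone and continuous. Hence $F_n=H_\sharp^n(1)$ decreases to $F$, and $K_n=H_\flat^n(1)$ decreases to $K$. The function $d_K$ is the undiscounted Kantorovich bisimilarity metric, called $m_{\max}$ in [4].

On a chain, $H_\ell(c)(s,t)$ equals $c^\ell(\Delta_s,\Delta_t)$ if the labels agree, and $0$ otherwise.

**Proposition 4.2.** The function $\arccos F$ is a pseudometric, $1_\sim\le K\le F$, and $F(s,t)=1$ if and only if $s\sim t$.

*Proof.* The function $\arccos F_{n+1}$ is a maximum of Hausdorff distances with respect to $\arccos F_n^\sharp$. So the first claim follows from Proposition 3.3 by induction and passage to the limit. Proposition 2.2 gives $H_\flat\le H_\sharp$ and $1_\sim\le H_\flat(1_\sim)$, which yields the second claim. It also shows that the pairs with $F=1$ form a bisimulation. ∎

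For $p,q\in[0,1]$ put
$$B(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\big(\arcsin\sqrt p-\arcsin\sqrt q\big).$$
The identity $\sin^2\theta-\sin^2\theta'=\sin(\theta+\theta')\sin(\theta-\theta')$ gives
$$|p-q|\le\sqrt{1-B(p,q)^2}.\tag{1}$$

**Example 4.3.** Let $s$ toss a fair coin $N$ times, showing each outcome as a label. Let $t$ do the same with a coin of bias $\frac12+\delta$. Then $K(s,t)=(1-\delta)^N$, while $F(s,t)=B(\frac12,\frac12+\delta)^N=(1-O(\delta^2))^N$. For $\delta=N^{-3/4}$ the first tends to $0$ and the second to $1$.

On chains, $F$ can also be approximated from below.

**Lemma 4.4.** In a chain, $G_n=H_\sharp^n(1_\sim)$ increases to $F$.

*Proof.* The sequence increases to a fixed point $G$ with $1_\sim\le G\le F$. Suppose that $e=\max(F-G)>0$, and let $Z$ be the symmetric relation on which this maximum is attained. If $(s,t)\in Z$, then $F(s,t)>0$, so the labels agree. By subadditivity, $(F-G)^\sharp(\Delta_s,\Delta_t)\ge e$. Proposition 2.2(2), applied to $(F-G)/e$, gives $\Delta_s\,Z^\dagger\,\Delta_t$. Thus $Z$ is a bisimulation and $G=1$ on $Z$, a contradiction. ∎

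## 5 Logical characterisation

### 5.1 A quantitative mu-calculus

State formulae $\phi$ and distribution formulae $\psi$ are given by
$$\begin{aligned}\phi&::=p\mid X\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\oplus_p\phi\mid\langle a\rangle\psi\mid\mu X.\phi\mid\nu X.\phi\\ \psi&::=\mathsf E\phi\mid\psi\wedge\psi\end{aligned}$$
where $p\in[0,1]$. A bound variable must occur under an even number of negations within its binder.

Formulae take values in $[0,1]$. Negation is $1-\phi$, conjunction and disjunction are minimum and maximum, and $\phi\oplus_p\phi'$ is $p\phi+(1-p)\phi'$. The modalities are interpreted by
$$(\mathsf E\phi)(\Delta)=\Delta(\phi),\qquad(\langle a\rangle\psi)(s)=\max_{\Delta\in \mathit{der}(s,a)}\psi(\Delta).$$
Fixed points are taken in the lattice $[0,1]^S$. The box modality is definable by negation.

A formula is *plain* if it contains no conjunction of distribution formulae. Plain formulae make up the usual calculus with a game semantics [14, 15]. Define
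$$d_\mu(s,t)=\sup\{|\phi(s)-\phi(t)|\mid\phi\text{ closed}\},$$
and let $d_\mu^{\rm plain}$ be the same supremum over plain formulae.

### 5.2 The logical distance

**Lemma 5.1.** Every closed formula satisfies $B(\phi(s),\phi(t))\ge F(s,t)$ and $|\phi(s)-\phi(t)|\le d_K(s,t)$.

*Proof.* Call $f:S\to[0,1]$ *tame* if $B(f(s),f(t))\ge F(s,t)$ for all $s,t$. Equivalently,
$$\big|\arcsin\sqrt{f(s)}-\arcsin\sqrt{f(t)}\big|\le\arccos F(s,t).$$
By the second form, tame functions include the constants and are closed under negation and arbitrary suprema and infima. They are closed under $\oplus_p$ because $B$ is jointly concave.

We show by structural induction that a formula is tame whenever its free variables are interpreted by tame functions. Fixed points are reached by transfinite iteration from $0$ or $1$, so they preserve tameness. It remains to treat the modalities.

For tame $f$ and an optimal semi-coupling, two applications of Cauchy–Schwarz give
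$$B(\Delta(f),\Theta(f))\ge\sum_{x,y}\sqrt{\alpha(x,y)\beta(x,y)}\;B(f(x),f(y))\ge F^\sharp(\Delta,\Theta).$$
So the values of $\arcsin\sqrt\psi$ at $\Delta$ and $\Theta$ differ by at most $\arccos F^\sharp(\Delta,\Theta)$ when $\psi=\mathsf E\phi$. This property is preserved by conjunction.

If $F(s,t)=0$, there is nothing to prove for $\langle a\rangle\psi$. Otherwise each $a$-transition of either state is matched by one of the other with $F^\sharp(\Delta,\Theta)\ge F(s,t)$. Taking maxima shows that $\langle a\rangle\psi$ is tame.

The second inequality is known [3, 6]. It follows by the same induction with weight functions. ∎

For the converse we control the two kinds of error separately. This stronger statement passes through a transition without loss.

**Lemma 5.2.** Let $e,e'>0$ and $4ee'>F_n(s,t)^2$. Then there is a closed formula $\phi$ without fixed points such that $\phi(s)\ge1-e$ and $\phi(t)\le e'$.

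*Proof.* If $F_n(s,t)=1$, then $e+e'>1$ and the constant $\min(e',1)$ will do. This covers $n=0$.

Assume the claim for $n$. Suppose that $F_{n+1}(s,t)<1$ and $4ee'>F_{n+1}(s,t)^2$. Negating a formula exchanges the roles of $(s,e)$ and $(t,e')$. So we may assume that there is a transition $s\xrightarrow a\Delta$ with
$$F_n^\sharp(\Delta,\Theta)^2<4ee'\qquad\text{for all }\Theta\in \mathit{der}(t,a).$$

Fix such a $\Theta$. By Theorem 3.1 there is a cover $(u,v)$ of $F_n$ with $\Delta(u)\Theta(v)<4ee'$. Rescale $u$ and $v$ so that $\Delta(u)=2e$ and $\Theta(v)=2e'$. The product of the two scale factors exceeds $1$, so now $u(x)v(y)>F_n(x,y)^2$ for all $x,y$. By induction there are formulae $\phi_{xy}$ with
$$\phi_{xy}(x)\ge1-u(x)/2,\qquad\phi_{xy}(y)\le v(y)/2 .$$
The formula $\phi_\Theta=\bigvee_x\bigwedge_y\phi_{xy}$ satisfies $1-u/2\le\phi_\Theta\le v/2$ at every state. Hence $\Delta(\phi_\Theta)\ge1-e$ and $\Theta(\phi_\Theta)\le e'$. Take
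$$\phi=\langle a\rangle\bigwedge_{\Theta\in \mathit{der}(t,a)}\mathsf E\phi_\Theta,$$
reading an empty conjunction as $\mathsf E1$. ∎

Let $F^{\rm c}$ be defined like $F$, with each $\mathit{der}(s,a)$ replaced by its convex hull and minima replaced by infima. This amounts to allowing combined transitions. On chains, $F^{\rm c}=F$.

**Theorem 5.3.** In every finitary pLTS,
$$1-F\le d_\mu\le\sqrt{1-F^2}\qquad\text{and}\qquad1-F^{\rm c}\le d_\mu^{\rm plain}\le\sqrt{1-(F^{\rm c})^2}.$$
Formulae without fixed points suffice for the lower bounds.

*Proof.* The upper bound on $d_\mu$ follows from Lemma 5.1 and (1). For the lower bound, take any $e=e'>F(s,t)/2$. For large $n$, Lemma 5.2 gives a formula with $\phi(s)-\phi(t)\ge1-2e$.

The value of $\langle a\rangle\mathsf E\phi$ does not change when $\mathit{der}(s,a)$ is replaced by its convex hull. So the proof of Lemma 5.1 applies to plain formulae and $F^{\rm c}$.

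In the proof of Lemma 5.2, $\Delta$ now lies in the hull of $\mathit{der}(s,a)$. If $\mathit{der}(t,a)$ is nonempty, apply Theorem 3.1 to its hull. This gives one cover for all $\Theta$ at once, which we rescale so that $\Delta(u)=2e$ and $\max_\Theta\Theta(v)=2e'$. The formulae $\phi_\Theta$ can then be chosen equal, so the resulting formula is plain. ∎

Both bounds are attained by chains. Let $x,y,z$ have distinct labels, and let $s$ and $t$ share a label. If $\Delta_s=(1-p)x+py$ and $\Delta_t=(1-p)x+pz$, then $d_\mu=p=1-F$. If instead $\Delta_t=px+(1-p)y$, then $d_\mu=|1-2p|=\sqrt{1-F^2}$.

## 6 Metric characterisation

From now on all systems are chains. In the *product* of chains, the state $\vec s=(s_1,\dots,s_k)$ has label $(\lambda(s_1),\dots,\lambda(s_k))$ and distribution $\Delta_{s_1}\times\dots\times\Delta_{s_k}$. We write $s^k$ for $(s,\dots,s)$. Permuting or regrouping the coordinates of two tuples in the same way changes neither $F$ nor $K$.

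**Lemma 6.1.** We have
$$F\big((s,s'),(t,t')\big)=F(s,t)F(s',t')$$
and
$$K(s,t)K(s',t')\le K\big((s,s'),(t,t')\big)\le K(s,t).$$
In particular, a coordinate in which two tuples agree can be deleted without changing $K$.

*Proof.* The corresponding statements for $F_n$ and $K_n$ follow by induction. The equality and the first inequality use Corollary 3.2. For the last inequality, project a weight function onto the first factor. ∎

### 6.1 The rate of repetition

**Theorem 6.2.** For states $s,t$ of a chain,
$$\lim_{k\to\infty}K\big((s^k,t^k),(t^k,s^k)\big)^{1/2k}=F(s,t).$$

*Proof.* Each term is at most $F(s,t)$, by $K\le F$ and Lemma 6.1. For the other direction, let $P=(k+1)^{|S|^4}$. We show that for all $n$ and all $\vec x,\vec y\in S^k$,
$$K\big((\vec x,\vec y),(\vec y,\vec x)\big)\ \ge\ P^{-n}\prod_iG_n(x_i,y_i)^2.\tag{2}$$
Since $P^{1/k}\to1$, the lower limit is then at least $G_n(s,t)$ for every $n$, and Lemma 4.4 finishes the proof.

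For $n=0$, inequality (2) follows from $1_\sim\le K$ and Lemma 6.1. Assume it for $n$. We may suppose that $\lambda(x_i)=\lambda(y_i)$ for all $i$, since otherwise the right side for $n+1$ is zero.

For each pair $(x,y)$ fix a semi-coupling $(\alpha_{xy},\beta_{xy})$ attaining $G_n^\sharp(\Delta_x,\Delta_y)$. For $z=(\vec x',\vec y')\in S^k\times S^k$ put
$$\alpha(z)=\prod_i\alpha_{x_iy_i}(x'_i,y'_i),\qquad\beta(z)=\prod_i\beta_{x_iy_i}(x'_i,y'_i),\qquad g(z)=\prod_iG_n(x'_i,y'_i).$$
The *type* of $z$ records how often each element of $S^4$ occurs among the quadruples $(x_i,y_i,x'_i,y'_i)$. There are at most $P$ types, and $\alpha$, $\beta$ and $g$ are constant on each.

Whenever $z=(\vec x',\vec y')$ and $\bar z=(\vec x'',\vec y'')$ have the same type, give the weight
$$\alpha(z)\beta(\bar z)=\beta(z)\alpha(\bar z)$$
to the pair of successor states $(\vec x',\vec y'')$ and $(\vec y',\vec x'')$. The left expression shows that the first marginal is at most $\Delta_{\vec x}\times\Delta_{\vec y}$. The right expression shows that the second is at most $\Delta_{\vec y}\times\Delta_{\vec x}$. So this is a partial weight function.

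Since $\bar z$ is obtained from $z$ by permuting indices, the induction hypothesis shows that $K\ge P^{-n}g(z)^2$ on this pair of successors. Summing over types $\omega$ and using Cauchy–Schwarz,
$$\begin{aligned}K\big((\vec x,\vec y),(\vec y,\vec x)\big)&\ge P^{-n}\sum_\omega\Big(\sum_{z\in\omega}\sqrt{\alpha(z)\beta(z)}\,g(z)\Big)^2\\&\ge P^{-n-1}\Big(\sum_z\sqrt{\alpha(z)\beta(z)}\,g(z)\Big)^2.\end{aligned}$$
The last sum equals $\prod_iG_{n+1}(x_i,y_i)$. ∎

### 6.2 Failure of uniform repetition

For a fixed non-bisimilar pair, $K(s^k,t^k)\le F(s,t)^k$ tends to $0$. We now show that the value of $d_K(s,t)$ gives no control over how many copies this takes.

We build states whose distance, under a suitable coupling, performs a fair random walk with tiny steps. No coupling of a single pair can do better than this walk. Yet $k$ pairs can be coupled so that, with high probability, their walks coincide. They then all end near $0$ or all end near $1$.

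The first lemma supplies the common steps. For even $N\ge2$, let $\pi_0$ and $\pi_1$ be the binomial distribution with parameters $N$ and $\frac12$, conditioned on an even and on an odd outcome respectively. Thus $\pi_b(j)=2^{1-N}\binom Nj$ for $j\equiv b \pmod 2$. Both are invariant under $j\mapsto N-j$, so both have mean $N/2$. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 6.3.** Let $\rho=(2N+2)^k\cos^N(\pi/2k)$. There is a joint distribution of $X\sim\pi_0^k$ and $Y\sim\pi_1^k$ in which each of the events $Y=X+\mathbf 1$ and $Y=X-\mathbf 1$ has probability at least $(1-\rho)/2$.

*Proof.* Partition $\mathbb Z^k$ into lines $L=z+\mathbb Z\mathbf 1$, and put $D_L=|\pi_0^k(L)-\pi_1^k(L)|$.

*Matching along a line.* Consider a line of positive mass. Its points in $\{0,\dots,N\}^k$ belong alternately to the supports of $\pi_0^k$ and $\pi_1^k$. Their masses $h_0,\dots,h_r$ form a product of log-concave sequences. So they increase up to some index $j_0$ and decrease afterwards.

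For $j<j_0$, give the edge $\{j,j+1\}$ the weight $h_j-h_{j-1}+h_{j-2}-\cdots$. For $j>j_0$, give the edge $\{j-1,j\}$ the weight $h_j-h_{j+1}+h_{j+2}-\cdots$. These weights are nonnegative, and they use exactly the mass of every point other than $j_0$.

At $j_0$, the incident weight differs from $h_{j_0}$ by $|\sum_j(-1)^jh_j|=D_L$. If it is too large, reduce the incident weights by a total of $D_L$. In either case the unmatched mass on $L$ is $D_L$. Together, the lines give a partial weight function of mass $1-\frac12\sum_LD_L$, supported on $Y=X\pm\mathbf 1$.

*Bounding $D_L$.* The characteristic function of $\pi_b$ is
$$\chi_b(\theta)=\chi(\theta)+(-1)^b\chi(\theta+\pi),\qquad\text{where }\chi(\theta)=\Big(\frac{1+e^{i\theta}}2\Big)^N.$$
Lines are indexed by $(z_1-z_k,\dots,z_{k-1}-z_k)$. Fourier inversion on $\mathbb Z^{k-1}$ therefore gives
$$D_L\le\sup_{\theta_1+\dots+\theta_k=0}\Big|\prod_j\chi_0(\theta_j)-\prod_j\chi_1(\theta_j)\Big|.$$
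The difference equals $2\sum_I\prod_j\chi(\theta_j+\pi 1_{j\in I})$, summed over the $2^{k-1}$ sets $I\subseteq\{1,\dots,k\}$ of odd size. In each term the $k$ arguments add up to $\pi$ modulo $2\pi$. Hence one of them is at distance at least $\pi/k$ from $2\pi\mathbb Z$. As $|\chi(\theta)|=|\cos(\theta/2)|^N$, we get $D_L\le2^k\cos^N(\pi/2k)$.

At most $(N+1)^k$ lines have positive mass, so the partial weight function has mass at least $1-\rho$. Average it with its image under $j\mapsto N-j$ in all coordinates. This gives the two events equal weight. Finally, extend it to a weight function. ∎

Say that a pair $(p,q)$ *settles within $h$ steps* if there is one absorbing state in which both $p$ and $q$ are found with certainty after $h$ steps. Fix a label $a$. Let $a^h.p$ be a state that performs $a$ for $h$ deterministic steps and then becomes $p$.

**Lemma 6.4.** If $(p,q)$ settles within $h$ steps, then
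$$K\big((p,a^h.p'),(q,a^h.q')\big)=K(p,q)\,K(p',q').$$

*Proof.* Use induction on $h$. If $h=0$, then $p=q$ and Lemma 6.1 applies. Let $h>0$. If the labels of $p$ and $q$ differ, both sides vanish. Otherwise, every pair of successors of $p$ and $q$ settles within $h-1$ steps. The claim then follows from the induction hypothesis and the homogeneity of $\flat$. ∎

**Theorem 6.5.** For all $k\ge1$, $x_0\in(0,1)$ and $\varepsilon>0$, there is a chain with states $s,t$ such that
$$x_0\le d_K(s,t)\le d_K(s^k,t^k)\le x_0+\varepsilon .$$

*Proof.* The middle inequality is Lemma 6.1. Choose $\eta\in(0,\frac12)$ with
$$k\eta+\frac{x_0}{1-\eta}\le x_0+\frac\varepsilon2 .$$
Let $N$ be a large even number and $\delta=\eta/(2N)$. For $x\in[\eta,1-\eta]$ we have $x\pm\delta\in[0,1]$ and $x(1-x)\ge N\delta$.

*Construction.* By induction on $n$ we define, for each $x\in[0,1]$, a pair $(p_n^x,q_n^x)$ of states of a finite chain. Each pair settles within finitely many steps.

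Suppose first that $n=0$ or $x\notin[\eta,1-\eta]$. Take an absorbing state $z$, and a state $z'$ with a different label that moves to $z$. Let
$$p_n^x\xrightarrow a z,\qquad q_n^x\xrightarrow a(1-x)z+xz'.$$
We call such a pair *basic*. Its distance is $x$.

Otherwise let $(p_+,q_+)=(p_{n-1}^{x+\delta},q_{n-1}^{x+\delta})$, and suppose that this pair settles within $h$ steps. Let
$$(p_-,q_-)=\big(a^h.p_{n-1}^{x-\delta},\ a^h.q_{n-1}^{x-\delta}\big).$$
For $0\le j\le N$, let $r_j$ be the $N$-tuple whose coordinate $e\in\{1,\dots,N\}$ is given by the following table.

| | $j<e$ | $j\ge e$ |
|---|---|---|
| $e$ odd | $p_+$ | $q_+$ |
| $e$ even | $q_-$ | $p_-$ |

Add two states to the product chain:
$$p_n^x\xrightarrow a\sum_j\pi_0(j)\,r_j,\qquad q_n^x\xrightarrow a\sum_j\pi_1(j)\,r_j .$$
For even $i$, the tuples $r_i$ and $r_{i+1}$ differ in a single coordinate, where they hold $(p_+,q_+)$. Likewise $r_i$ and $r_{i-1}$ differ in a single coordinate, where they hold $(p_-,q_-)$. The delay $a^h$ changes neither the distance of a pair nor that of its $k$-th power.

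*One copy.* We show by induction that $d_K(p_n^x,q_n^x)\ge x$. For a non-basic pair it is enough to prove
$$d_K(r_i,r_j)\ge x+\delta(j-i)\qquad(i\text{ even},\ j\text{ odd}).\tag{3}$$
Indeed, $\pi_0$ and $\pi_1$ have equal means, so the right side has expectation $x$ under every weight function.

For $j=i\pm1$, inequality (3) is the induction hypothesis. If $|j-i|\ge3$, then $r_i$ and $r_j$ differ in an odd coordinate and in an even coordinate. Lemmas 6.1 and 6.4 and the symmetry of $K$ give
$$K(r_i,r_j)\le(1-x-\delta)(1-x+\delta)\le(1-x)^2 .$$
Hence $d_K(r_i,r_j)\ge x+x(1-x)\ge x+N\delta$, which proves (3).

*$k$ copies.* Let $U_n(x)=d_K\big((p_n^x)^k,(q_n^x)^k\big)$. For a basic pair, Lemma 6.1 gives $U_n(x)\le\min(1,kx)$.

For a non-basic pair, couple the indices of the successors as in Lemma 6.3. If $Y=X+\mathbf 1$, deleting the coordinates in which the successors agree leaves $(p_+^k,q_+^k)$. If $Y=X-\mathbf 1$, it leaves $(p_-^k,q_-^k)$. All distances are at most $1$, so
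$$U_n(x)\le\tfrac12U_{n-1}(x+\delta)+\tfrac12U_{n-1}(x-\delta)+\rho .$$
Let $W_n$ be the fair walk with steps $\pm\delta$ that starts at $x_0$ and stops on leaving $[\eta,1-\eta]$. Iterating the last inequality gives
$$U_n(x_0)\le\mathbb E\min(1,kW_n)+n\rho .$$

The walk is a martingale with values in $[0,1]$, so $\Pr[W_n>1-\eta]\le x_0/(1-\eta)$. Also, $\mathbb EW_n^2-x_0^2$ is $\delta^2$ times the expected number of steps taken, so $\Pr[\eta\le W_n\le1-\eta]\le1/(n\delta^2)$. Therefore
$$U_n(x_0)\le k\eta+\frac{x_0}{1-\eta}+\frac1{n\delta^2}+n\rho .$$

Take $n=N^3$. Then $1/(n\delta^2)=4/(N\eta^2)$, and $\rho$ decays exponentially in $N$. For large $N$ the last two terms add up to at most $\varepsilon/2$. The states $s=p_n^{x_0}$ and $t=q_n^{x_0}$ are as required. ∎

## 7 Testing characterisation

We identify a test with the function that gives, for each state, the probability of passing it. Nothing is assumed about how a test is performed. We require only that its verdict can be negated, and that independent components can be tested separately and the verdicts counted.

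**Definition 7.1.** A *testing scenario* $\mathcal T$ assigns to each chain $M$ a nonempty set $\mathcal T(M)$ of functions from its states to $[0,1]$, subject to two conditions.

1. If $f\in\mathcal T(M)$, then $1-f\in\mathcal T(M)$.
2. Let $f_1,\dots,f_k\in\mathcal T(M)$ and $0\le j\le k$. Then $\mathcal T(M^k)$ contains the function that maps $\vec s$ to the probability of at least $j$ successes in independent trials with success probabilities $f_1(s_1),\dots,f_k(s_k)$.

The *advantage* of $\mathcal T$ is $d_{\mathcal T}(s,t)=\sup_{f\in\mathcal T(M)}|f(s)-f(t)|$.

For example, the probabilities of measurable sets of traces form a scenario, whose advantage is the total variation distance. The logic gives another.

**Proposition 7.2.** The closed formulae without fixed points form a testing scenario $\mathcal T_0$, and $1-F\le d_{\mathcal T_0}\le d_K$.

*Proof.* The inequalities come from Theorem 5.3 and Lemma 5.1. Condition 1 is immediate.

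For a family $(f_a)$ of functions indexed by labels, put $\mathrm{next}(f_a)(s)=\Delta_s(f_{\lambda(s)})$. On a chain, the functions denoted by our formulae are exactly those generated from constants by $\min$, $\max$, convex combinations and $\mathrm{next}$. Indeed, this class is closed under negation and under the modalities, and $\mathrm{next}$ is expressed by $\bigvee_a\langle a\rangle\mathsf E\phi_a$.

The function in condition 2 has the form $h(f_1(s_1),\dots,f_k(s_k))$, where $h$ is affine and nondecreasing in each argument. We use induction on the total number of operations in the terms $f_i$. If all of them are constants, so is the result. If some $f_i$ is a minimum, a maximum or a convex combination, that operation commutes with $h$.

Otherwise each $f_i$ has the form $\mathrm{next}(f_{i,a})$, where for a constant $f_i$ we take $f_{i,a}=f_i$. By independence, the function is then $\mathrm{next}$ applied in $M^k$ to the family $h(f_{1,a_1},\dots,f_{k,a_k})$, indexed by label tuples. Each member of this family involves fewer operations. ∎

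Say that $d_{\mathcal T}$ and $d_K$ are *uniformly equivalent* if for every $\varepsilon>0$ there is a $\delta>0$ such that, in all chains, $d_K<\delta$ implies $d_{\mathcal T}<\varepsilon$ and $d_{\mathcal T}<\delta$ implies $d_K<\varepsilon$. This is much weaker than equality up to constant factors or powers.

**Theorem 7.3.** There is no testing scenario whose advantage is uniformly equivalent to $d_K$.

*Proof.* Suppose that $\mathcal T$ is one. Choose $\eta\in(0,\frac12)$ such that $d_K\le2\eta$ implies $d_{\mathcal T}\le\frac12$. Choose $\gamma>0$ such that $d_K\ge\eta$ implies $d_{\mathcal T}>\gamma$. Fix $k>4/\gamma^2$.

Theorem 6.5 provides states with $d_K(s,t)\ge\eta$ and $d_K(s^k,t^k)\le2\eta$. The second inequality gives $d_{\mathcal T}(s^k,t^k)\le\frac12$. The first gives a test $f$ with $f(s)-f(t)>\gamma$, after negation if necessary.

Run $f$ on each of $k$ components, and accept if there are at least $k(f(s)+f(t))/2$ successes. By Chebyshev's inequality, $s^k$ is rejected with probability at most $1/(k\gamma^2)$, and $t^k$ is accepted with probability at most $1/(k\gamma^2)$. Hence $d_{\mathcal T}(s^k,t^k)>\frac12$, a contradiction. ∎

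The Kantorovich distance is normally used as an upper bound on observable differences. The next theorem shows that whenever this bound is valid for a scenario, the fidelity bound is valid too.

**Theorem 7.4.** Let $\mathcal T$ be a testing scenario with $d_{\mathcal T}\le d_K$ on all chains. Then every test $f$ of $\mathcal T$ satisfies $B(f(s),f(t))\ge F(s,t)$. Consequently
$$d_{\mathcal T}\le\sqrt{1-F^2}\le\sqrt{2\,d_{\mathcal T_0}} .$$

*Proof.* Let $p=f(s)$ and $q=f(t)$. By symmetry we may assume $p\ge q$. On $2k$ components, run $f$ on the first $k$ and $1-f$ on the others. Accept if there are more than $k$ successes.

Let $Z$ be the number of successes at $(s^k,t^k)$. For $0<z\le1$,
$$\Pr[Z\le k]\le\mathbb E\,z^{Z-k}=\Big(pq+(1-p)(1-q)+z\,p(1-q)+z^{-1}q(1-p)\Big)^k .$$
Since $q(1-p)\le p(1-q)$, the infimum over these $z$ is $B(p,q)^{2k}$.

At $(t^k,s^k)$ the number of *failures* has the distribution of $Z$. So the test accepts there with probability at most $B(p,q)^{2k}$. Using $d_{\mathcal T}\le d_K$, we obtain
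$$K\big((s^k,t^k),(t^k,s^k)\big)\le2B(p,q)^{2k}.$$
Theorem 6.2 now gives $F(s,t)\le B(p,q)$. The remaining inequalities follow from (1), from $1-F^2\le2(1-F)$, and from Proposition 7.2. ∎

By Example 4.3, there are thus pairs at Kantorovich distance arbitrarily close to $1$ on which every such scenario has arbitrarily small advantage.

## 8 Algorithmic characterisation

Fix a chain with $n$ states whose probabilities are multiples of $1/Q$. Bisimilarity is computable in polynomial time [4]. Let $J$ be the set of non-bisimilar pairs with equal labels. Outside $J$, the value of $F$ is known to be $1$ or $0$, and we set $c_{xy}$ to that value.

For each $(s,t)\in J$ introduce positive variables $c_{st}$, $u^{st}(x)$ and $v^{st}(y)$, where $x,y\in S$. Impose the constraints
$$u^{st}(x)\,v^{st}(y)\ge c_{xy}^2,\qquad\Delta_s(u^{st})\,\Delta_t(v^{st})\le c_{st}^2.\tag{4}$$
These constraints are convex in the logarithms of the variables. To solve them efficiently we need a solution with some slack.

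**Lemma 8.1.** Let $\kappa=1/(16Q^2)$. There is an affinity $c^\circ$ that agrees with $F$ outside $J$ and satisfies $(c^\circ)^\sharp(\Delta_s,\Delta_t)\le c^\circ(s,t)-\kappa^n$ for all $(s,t)\in J$.

*Proof.* Let $\sim_0=S\times S$, and let $s\sim_{j+1}t$ mean that $\lambda(s)=\lambda(t)$ and $\Delta_s\sim_j^\dagger\Delta_t$. These equivalences decrease, and $\sim_n$ equals $\sim$. Put $c^\circ=1$ on $\sim$, and put $c^\circ(s,t)=1-\kappa^j$ if $s\sim_jt$ but $s\not\sim_{j+1}t$.

For a pair in $J$ this index $j$ is at least $1$. Then $\Delta_s$ and $\Delta_t$ differ by at least $1/Q$ on some class of $\sim_j$. By Proposition 2.2(3),
$$1_{\sim_j}^\sharp(\Delta_s,\Delta_t)\le1-\tfrac12\sum_C\Big(\sqrt{\Delta_s(C)}-\sqrt{\Delta_t(C)}\Big)^2\le1-2\kappa .$$
Since $c^\circ\le(1-\kappa^{j-1})+\kappa^{j-1}1_{\sim_j}$, Proposition 2.2(1) gives $(c^\circ)^\sharp(\Delta_s,\Delta_t)\le1-2\kappa^j=c^\circ(s,t)-\kappa^j$. ∎

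**Theorem 8.2.** Given a chain with rational probabilities, states $s_0,t_0$ and $b\ge1$, one can compute $F(s_0,t_0)$ to within $2^{-b}$ in time polynomial in $b$ and the size of the chain.

*Proof.* We may assume $(s_0,t_0)\in J$. Put $\gamma=2^{-b-1}$, $\sigma=\gamma\kappa^n$ and $L=512/\sigma^2$. We minimise $c_{s_0t_0}$ subject to (4), with all variables in $[1/L,L]$.

*Every solution is at least $F$.* By Theorem 3.1, a solution satisfies $c^\sharp(\Delta_s,\Delta_t)\le c_{st}$ on $J$. By induction $G_m\le c$ for all $m$, so $F\le c$ by Lemma 4.4.

*Some solution is close to $F$ and has slack.* Let $c=(1-\gamma)F+\gamma c^\circ$. Then $c\le F+\gamma$, and $c^\sharp(\Delta_s,\Delta_t)\le c_{st}-\sigma$ on $J$. In particular $c_{st}\in[\sigma,1]$ there.

Put $c'=c+\sigma/4$. For each $(s,t)\in J$, Proposition 2.2(1) and Theorem 3.1 give a cover $(u,v)$ of $c'$ with
$$\Delta_s(u)\Delta_t(v)\le(c_{st}-\sigma/2)^2 .$$
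Replace $u(x)$ by $\max_yc'(x,y)^2/v(y)$, and then replace $v(y)$ by $\max_xc'(x,y)^2/u(x)$. Neither step increases any value, and the result is still a cover.

As $c'$ takes values in $[\sigma/4,2]$, any two values of $u$ now have ratio at most $64/\sigma^2$. Scale $u$ and $v$ by reciprocal factors so that $\max u=1$. All variables then lie in $[2/L,L/2]$, and each constraint in (4) holds with a multiplicative margin of at least $(1+\sigma/4)^2$. So in logarithmic coordinates the feasible set contains a ball of radius $\sigma/20$. The optimum lies between $F(s_0,t_0)$ and $F(s_0,t_0)+\gamma$.

*Solving the program.* Given a weak separation oracle for a convex body with inner radius $r$ and outer radius $R$, the ellipsoid method minimises a coordinate to additive error $\varepsilon$ in time polynomial in the dimension and $\log(R/r\varepsilon)$ [7, Chapter 4].

Here the dimension is $O(n^3)$, and $\log(1/\sigma)=O(b+n\log 2Q)$. The constraints are built from linear functions and logarithms of sums of exponentials. Their values and gradients can be computed to polynomially many bits in polynomial time. Together with the slack found above, this provides the oracle. Minimising $\log c_{s_0t_0}$ to within $2^{-b-3}$ gives the result. ∎

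**Corollary 8.3.** Let $\vec s,\vec t$ be states of a product of $k$ chains with rational probabilities. Then $F(\vec s,\vec t)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the sum of the sizes of the chains.

*Proof.* Compute each $F(s_i,t_i)$ to within $2^{-b}/k$, truncate it to $[0,1]$, and multiply, using Lemma 6.1. ∎

By Theorem 5.3, this bounds the mu-calculus distance of the product from both sides without constructing its state space.

## 9 Conclusion

The Kantorovich and Hellinger–Kantorovich liftings induce the same lifting of relations, and therefore the same bisimilarity. They differ in what their positive distances say about observation.

1. On finite Markov chains, no fixed number of independent copies amplifies the undiscounted Kantorovich distance. Hence no testing scenario has an advantage uniformly equivalent to it.
2. On all finitary pLTSs, the fidelity determines the logical distance of the shift-free quantitative mu-calculus up to a square root.
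3. On finite Markov chains, the fidelity gives the rate of the Kantorovich distance under symmetrised repetition, and it bounds every scenario that the Kantorovich distance bounds. For rational probabilities it can be approximated in polynomial time, one component at a time.

Two questions remain open. The chains in Theorem 6.5 are very large, and we do not know whether their size can be made polynomial in $k$. We also do not know whether $F$ can be approximated in polynomial time in the presence of nondeterminism.
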